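\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}

\begin{document}
\title{Kramers' law without noise in a bistable network of nonleaky spiking neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean field theory often gives a spiking network two stable firing rates, and finite size fluctuations are expected to carry the network from one to the other. In a deterministic network, however, these fluctuations are fixed by the initial phases, which are never forgotten. Here, we show that the lifetime of a state can be memoryless all the same. We consider $N$ globally coupled nonleaky integrate-and-fire neurons with independent uniform initial phases. Each phase velocity is a common nonlinear gain times a random frequency, drawn from a compactly supported density of bounded variation. The barrier $\Delta$ is the least relative entropy of a phase profile that triggers a switch. If $\Delta$ is finite, then apart from at most countably many gain values, the low state of a typical network lasts for a time $e^{N\Delta+o(N)}$ that is asymptotically exponentially distributed. The barrier is infinite for slow synapses and matches that of Poisson neurons in the limit of fast synapses. At a nondegenerate fold it vanishes as the square root of the distance to the bifurcation, whereas Poisson neurons give the power $3/2$.
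\end{abstract}

\maketitle

\section*{Introduction}

A circuit that can sustain either of two firing rates can store one bit. How long does the bit last? Mean field theory describes infinitely many neurons and says that it lasts forever. For finitely many stochastic neurons, the answer is Kramers' law: the lifetime is exponentially distributed and its logarithm is proportional to the network size. This has been studied with asymptotic methods~\cite{Soula,Bressloff} and proved for a class of randomly firing neurons by L\"ocherbach and Monmarch\'e~\cite{LM}. Their proof uses the fact that the network forgets its past long before it escapes. Deterministic networks also switch in simulations, and this has been modeled by adding shot noise to the mean field equations~\cite{Kirillov}. Buice and Chow~\cite{BC} derived activity equations to order $N^{-1}$ for deterministic networks of phase neurons. They remarked that fluctuations should induce transitions in a bistable network, and left these aside. They also noted that their network has complete phase memory. Together, these two remarks raise a question. Can a network that never forgets its phases have a memoryless lifetime, and if so, what sets the barrier?

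The theory of deterministic dynamics does not settle this. Rare transitions are understood when the driving motion is chaotic~\cite{Kifer}. The rare alignment of many periodic motions is an old subject~\cite{Kac,Slater}, but with a fixed number of frequencies the hitting times of small targets are not Poisson, as shown by Dettmann, Marklof and Str\"ombergsson~\cite{DMS}. Poisson statistics reappear in a related counting problem if the target is shrunk first and the number of frequencies is sent to infinity afterwards~\cite{Vinogradov}. That argument uses the moment formula of Rogers for random lattices~\cite{Rogers}. In a network there is only one limit to take. The target is rare because $N$ is large, and its shape is known only implicitly through a nonlinear equation.

Here, we answer the question for networks of the form considered in~\cite{BC} whose phase velocity is a random frequency times a nonlinear function of the synaptic drive. Theorem~1 is Kramers' law with an entropic barrier. It holds when the barrier is finite, for all but countably many values of the gain. To our knowledge, it is the first proof of this law for a spiking network with neither noise nor chaos. We borrow from~\cite{Rogers,Vinogradov} the idea of sorting moments by integer relations. In place of their volume computations, we prove a strict entropy inequality, which shows that related times cannot share the cost of a fluctuation efficiently. Theorem~2 evaluates the barrier for slow synapses, for fast synapses, and near a nondegenerate fold. Of these regimes, only the second agrees with Poisson neurons that have the same mean field equation.

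\section*{Approach}

Consider $N$ neurons with phases in $\TT=\mathbb R/\mathbb Z$ obeying
\begin{equation}
\dot\theta_j=\lambda\gamma_jf(u),\qquad
\dot u=-\beta u+\frac{\beta}{N}\sum_{j,l}\delta(t-t_j^l),
\label{model}
\end{equation}
where $t_j^l$ are the times at which $\theta_j$ crosses $0$, $u$ is the synaptic drive, $\beta>0$ is the synaptic rate, and $\lambda>0$ is the gain. The function $f$ is $C^2$ on $[0,\infty)$ and lies between two positive constants. The frequencies $\gamma_j$ are independent, with a density $g$ of bounded variation and mean $1$ supported in $[\gamma_-,\gamma_+]\subset(0,\infty)$. The initial phases are independent, uniform, and independent of the frequencies. We write $\PP$ for the joint law, $\PP_\gamma$ for the law given the frequencies, and $\bar\gamma=N^{-1}\sum_j\gamma_j$.

Uniform phases remain uniform in mean field theory, a property of nonleaky neurons that goes back to Knight~\cite{Knight}. Hence, the mean field limit is the Wilson-Cowan equation $\dot u=-\beta u+\beta\lambda f(u)$. Set $h(u)=u/f(u)$ for $u\ge0$ and $h(u)=0$ for $u<0$. Let $\Lambda$ be an open interval of gains for which $h(u)=\lambda$ has exactly three roots $u_-<u_0<u_+$, all simple. Then $h'(u_\pm)>0>h'(u_0)$, so $u_\pm$ are the stable states. We start the network at $u(0)=u_-$ and define the lifetime
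\[
\tau=\inf\{t\ge0:\ u>u_0\text{ throughout }[t,t+\sqrt N]\}.
\]
The dwell time $\sqrt N$ distinguishes a switch from a brief excursion.

In the clock $s=\lambda\int_0^tf(u)\,dt$ the phases are $\theta_j+\gamma_js$, where $\theta_j$ now denotes the initial value. Time will mean $s$ unless we say otherwise. Let $\sigma(\theta)=\{\theta\}-\frac12$ be the sawtooth and define
\[
B(s)=\frac1N\sum_j\sigma(\theta_j+\gamma_js),\qquad s\in\mathbb R .
\]
This function has slope $\bar\gamma$ and drops by $1/N$ at each spike. Thus $w=u+\beta B$ is continuous and obeys
\begin{equation}
w'=\beta\left[\bar\gamma-\lambda^{-1}h(w-\beta b(s))\right]
\label{w}
\end{equation}
with $b=B$. We will also use (\ref{w}) with other forcings $|b|\le\frac12$. A large compact interval is forward invariant for all of them, and we only consider solutions in that interval. If $b(s)\to0$ as $s\to\pm\infty$ and $\lambda\bar\gamma\in\Lambda$, exactly one solution starts from the low equilibrium at $s=-\infty$, as shown below. We say that $b$ \emph{switches} if this solution ends at the high equilibrium.

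A \emph{profile} is a measure $\mu=\rho(\theta,\gamma)g(\gamma)\,d\theta\,d\gamma$ with $\rho\ge0$ and $\int\rho\,d\theta=1$. Its entropy and its forcing are
\[
H(\mu)=\int\rho\log\rho\;g\,d\theta\,d\gamma,\qquad
B_\mu(s)=\int\sigma(\theta+\gamma s)\,d\mu .
\]
The function $B_\mu$ is continuous. It vanishes at infinity by the Riemann-Lebesgue lemma, after approximating $\sigma$ by trigonometric polynomials. Pinsker's inequality gives
\begin{equation}
\sup_s|B_\mu(s)|\le\sqrt{H(\mu)/2}.
\label{pinsker}
\end{equation}
We define the barrier
\begin{equation}
\Delta(\lambda)=\inf\{H(\mu):\ B_\mu\text{ switches at gain }\lambda\text{ with }\bar\gamma=1\}.
\label{barrier}
\end{equation}
We will see that $\Delta$ is positive and nonincreasing on $\Lambda$, so it has at most countably many discontinuities.

\begin{theorem}
Let $\lambda\in\Lambda$ be a point at which $\Delta$ is finite and right continuous. There are numbers $T_N$, depending on the frequencies but not on the phases, such that for every $x>0$
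\[
\frac1N\log T_N\to\Delta(\lambda),\qquad
\PP_\gamma(\tau>xT_N)\to e^{-x}
\]
in probability as $N\to\infty$.
\end{theorem}

The next three subsections prove this theorem. In them $\lambda$ is fixed and $\Delta=\Delta(\lambda)$. Positive constants $c$ and $C$ may change from line to line, $N$ is large, and $e(x)=e^{2\pi ix}$.

\subsection*{Formalism}

We first collect the properties of the scalar equation (\ref{w}), for $\bar\gamma$ near $1$ and gain near $\lambda$. Fix a small $r>0$ such that the closed $2r$-neighborhoods of the three roots are disjoint and $h,h'\neq0$ on them. Let $I_-$ and $I_0$ be the closed $r$-neighborhoods of $u_-$ and $u_0$. Call a time \emph{quiet} if $|b|\le\epsilon=r/(2\beta)$. At quiet times, when $w$ is at least $r$ away from the roots, $w'$ has the sign of $\lambda-h(w)$ and is bounded away from zero. Hence, during a quiet period:
\begin{itemize}
\item $I_-$ is forward invariant, and solutions in it contract exponentially;
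\item a solution below $I_0$ enters $I_-$ in bounded time;
\item a solution above $I_0$ stays there and has $w-\beta b>u_0$.
\end{itemize}

Suppose that $b$ vanishes at infinity. Since $r$ is arbitrary, every solution on $\mathbb R$ tends to an equilibrium at each end. Contraction in $I_-$ gives a unique solution that starts at the low equilibrium. With Gronwall's inequality, it also shows that this solution depends continuously on the parameters and on $b$ in the uniform norm. The third property then shows that switching persists under small changes of these data. A forcing that is always quiet cannot switch, so $\Delta>0$ by (\ref{pinsker}).

Now take two solutions with the same $b$ and $\bar\gamma$ and with gains $\lambda'<\lambda''$. Their difference $z=w_2-w_1$ obeys
\begin{equation}
z'=\alpha(s)z+\beta\left(\frac1{\lambda'}-\frac1{\lambda''}\right)h(w_1-\beta b),\qquad|\alpha|\le C .
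\label{diff}
\end{equation}
Since $h\ge0$, the order $z\ge0$ is preserved. Raising the gain raises $u_-$ and lowers $u_0$. Thus, if the solution from $u_-$ ends at $u_0$ or $u_+$, then $b$ switches at every larger gain in $\Lambda$. This shows that $\Delta$ is nonincreasing. By right continuity it also gives
\begin{equation}
H(\mu)\ge\Delta\quad\text{if the solution from $u_-$ forced by $B_\mu$ does not return to $u_-$.}
\label{noreturn}
\end{equation}
At quiet times, $\alpha\le-c$ if both solutions are in $I_-$, and $\alpha\ge c$ if both are in $I_0$. For $\lambda''-\lambda'\ge cN^{-3}$, equation (\ref{diff}) therefore gives two rules for quiet periods:
\begin{itemize}
\item[(R1)] if both solutions stay in $I_-$ for a time $C\log N$, then $w_2\ge w_1$ at its end;
\item[(R2)] if $w_2\ge w_1$, they cannot both stay in $I_0$ for a time $C\log N$.
\end{itemize}

We next turn estimates of rare events into statements about profiles. A hat will denote rounding down to the grid $N^{-5}\mathbb Z$. Let $G_N$ be the event that the empirical law of the $\hat\gamma_j$ is within $N^{-1/3}$ of $g$ in Wasserstein distance, and that every $\gamma_j$ lies in a grid cell of probability at least $N^{-7}$. This event depends only on $\hat\gamma$. There are $O(N^5)$ cells, so $\PP(G_N)\to1$.

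To work at fixed frequencies, we will need two copies of the network with the same frequencies and independent phases. Every time carries the label of a copy. Two sequences of times are \emph{separated} if their labels differ or their distance tends to infinity. For $\mathbf s=(s_1,\dots,s_k)$, each neuron has a vector $(\gamma,\vartheta_1,\dots,\vartheta_k)$, where $\vartheta_i$ is its phase at $s_i$. Let $Q_{\mathbf s}$ be the law of this vector and $P_{\mathbf s}$ its empirical law over the $N$ neurons. The following is a version of the upper bound in Sanov's theorem~\cite{DZ}, with $H(P|Q)$ denoting relative entropy.

\begin{lemma}
Let $\mathcal T_N$ be a union of a bounded number of nonrandom time intervals of length $O(N)$. Let $A_N\subset G_N$ satisfy $\limsup N^{-1}\log\PP(A_N)\ge-a$, with $0\le a<\infty$. Then, along a subsequence, one can choose an outcome in each $A_N$ with the following property. For all $k$ and all $\mathbf s_N\in\mathcal T_N^k$, every weak limit point $(P,Q)$ of $(P_{\mathbf s_N},Q_{\mathbf s_N})$ has $H(P|Q)\le a$.
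\end{lemma}

\begin{proof}
Fix $k$ and $\delta>0$. The pairs $(P,Q)$ form a compact metrizable space, and $H(P|Q)$ is the supremum of $\int\psi\,dP-\log\int e^\psi dQ$ over continuous $\psi$. The set $\{H\le a\}$ is therefore closed. By compactness, the pairs at distance at least $\delta$ from it are covered by finitely many sets $\{\int\psi\,dP-\log\int e^\psi dQ>a+c\}$ with $c>0$. By Chernoff's bound, $(P_{\mathbf s},Q_{\mathbf s})$ lies in any one of these with probability at most $e^{-N(a+c)}$, whatever $\mathbf s$ is. Sum over the polynomially many $\mathbf s$ on a grid of mesh $1/N$. The total is smaller than $\PP(A_N)$ along a subsequence. Moving $\mathbf s$ to the grid changes both measures by $o(1)$, and a diagonal choice in $k$ and $\delta$ finishes the proof.
\end{proof}

We call these outcomes a \emph{sequence with budget $a$}. If there is no such sequence, then $\PP(A_N)\le e^{-N(a+c)}$ for some $c>0$. When discussing a sequence with a budget, we pass to subsequences freely.

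The limits have a simple structure. The $\gamma$-marginal of $P$ is $g$, because of $G_N$. The $(\vartheta_i,\gamma)$-marginal of $P$ is a profile $\mu_i$ with entropy at most $a$, which we call the profile at $s_i$. It gives no mass to the jumps of $\sigma(\theta+\gamma s)$, so $B(s_i+\cdot)\to B_{\mu_i}$ locally uniformly.

Call $m\in\mathbb Z^k$ \emph{balanced} if its entries sum to zero within each copy. We may assume that every $m\cdot\mathbf s_N$ has a limit $c_m\in[-\infty,\infty]$. Let $\mathcal R$ be the group of balanced $m$ with $c_m$ finite. Averaging over the initial phases and using the Riemann-Lebesgue lemma gives
\begin{equation}
\EE_Q[e(m\cdot\vartheta)\,|\,\gamma]=
\begin{cases}e(\gamma c_m),&m\in\mathcal R,\\0,&m\notin\mathcal R.\end{cases}
\label{fourier}
\end{equation}
Call $S\subset\{1,\dots,k\}$ \emph{free} if it supports no nonzero element of $\mathcal R$. In particular, two separated times form a free set. Under $Q$, the phases indexed by a free set are independent and uniform given $\gamma$. Writing $P_S,Q_S$ for the laws of $(\gamma,\vartheta_S)$, the chain rule gives
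\begin{equation}
a\ge H(P|Q)\ge H(P_S|Q_S)\ge\sum_{i\in S}H(\mu_i).
\label{super}
\end{equation}
Equality in the second step means that $P$ and $Q$ have the same conditional law given $(\gamma,\vartheta_S)$. Equality in the third means that the phases in $S$ are independent under $P$ given $\gamma$.

\begin{lemma}
In a sequence with budget $a$, the times in $\mathcal T_N$ with $|B|>\epsilon$ lie within a bounded distance of finitely many separated sequences of times. If the profile at some $c_N\in\mathcal T_N$ has entropy $a$, they all lie within a bounded distance of $c_N$.
\end{lemma}

\begin{proof}
Suppose that $|B|>\epsilon$ at $k$ separated sequences of times. For suitable signs, $Y=k^{-1}\sum_i\pm\sigma(\vartheta_i)$ has $\EE_PY\ge\epsilon$. Since $Y\le\frac12$, we have $P(Y\ge\epsilon/2)\ge\epsilon$. Pairwise independence gives $Q(Y\ge\epsilon/2)\le1/(3k\epsilon^2)$. Hence $a+\log2\ge\epsilon\log(3k\epsilon^2)$, which bounds $k$. A family of the largest size attained along any subsequence proves the first claim. For the second, a time separated from $c_N$ with $|B|>\epsilon$ would have a profile of entropy at least $2\epsilon^2$, contradicting (\ref{super}).
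\end{proof}

\begin{lemma}
Consider a sequence with finite budget and intervals $[s_N,s_N']\subset\mathcal T_N$. Let $w_N$ solve (\ref{w}) with gain tending to $\lambda$ and forcing $\chi_NB$, where $0\le\chi_N\le1$ has Lipschitz constant $o(1)$. Suppose that $w_N\in I_-$ on an interval of diverging radius around $s_N$. Then, along a subsequence, one of the following holds.
\begin{itemize}
\item[(i)] We have $w_N\in I_-$ and $|B|\le\epsilon$ on $[s_N,s_N']$, outside a bounded number of intervals of bounded length.
\item[(ii)] There is $c_N\in[s_N,s_N']$ with profile $\mu$ such that $\chi_N(c_N)\to\kappa$ and $\kappa H(\mu)\ge\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~2, there are separated times $s_N=c_N^0<\dots<c_N^k\le s_N'$ such that every time in $[s_N,s_N']$ at distance more than some $R$ from them is quiet. The functions $w_N(c_N^i+\cdot)$ are uniformly Lipschitz. They converge locally uniformly to solutions $w^i$ with forcings $\kappa_iB_{\mu_i}$, where $\kappa_i=\lim\chi_N(c_N^i)$.

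By hypothesis $w^0(+\infty)=u_-$. Whenever $w^i(+\infty)=u_-$, the solution $w_N$ is in $I_-$ a bounded time after $c_N^i$. It stays there until $c_N^{i+1}-R$, or until $s_N'$ if $i=k$. In the former case $w^{i+1}(-\infty)=u_-$. If every $w^i$ ends at $u_-$, we obtain (i). Otherwise, the first one that does not end at $u_-$ starts there. Its forcing belongs to the profile with density $\kappa_i\rho_i+1-\kappa_i$, whose entropy is at most $\kappa_iH(\mu_i)$ by convexity. Now (\ref{noreturn}) gives (ii).
\end{proof}

\subsection*{Local Switching Events}

We now replace the switch, which depends on the whole past, by events that depend on a window of length $O(N)$. We taper the window so that its edges cannot make a switch cheaper. Let $\chi(x)=\min(1,(4-|x|)_+)$, and let $\mathcal E(\lambda')$ be the set of states $(\theta,\gamma)\in\TT^N\times(0,\infty)^N$ for which all three forcings
\begin{equation}
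\chi(\bar\gamma s/N+i)\,B(s),\qquad i=-1,0,1,
\label{cut}
\end{equation}
switch at gain $\lambda'$. By convention, a state is excluded if $\lambda'\bar\gamma$ lies below $\Lambda$ and included if it lies above. The set $\mathcal E(\lambda')$ increases with $\lambda'$. Rescaling $s$ in (\ref{w}) gives the exact symmetry
\begin{equation}
(\theta,\kappa\gamma)\in\mathcal E(\lambda')\iff(\theta,\gamma)\in\mathcal E(\kappa\lambda'),\qquad\kappa>0.
\label{scale}
\end{equation}
Put $\lambda_l=\lambda\exp(lN^{-3})$ for $l=-1,0,1,2$.

\begin{lemma}
Take two states with frequencies in $[\gamma_-/2,\gamma_+]$ and $\bar\gamma\to1$. Suppose that their phases differ by $O(N^{-4})$ and their frequencies by $O(N^{-5})$. If the first is in $\mathcal E(\lambda_l)$, then the second is in $\mathcal E(\lambda_{l+1})$.
\end{lemma}

\begin{proof}
The forcings (\ref{cut}) vanish for $|s|\ge6N$. For $|s|\le6N$ the phases differ by $O(N^{-4})$. Thus (\ref{diff}) acquires an error whose $L^1$ norm on unit intervals is $O(N^{-4})$. Since $w_1$ is bounded, integrating (\ref{w}) shows that $\int h(w_1-\beta b)\,ds\ge1$ over every interval of some fixed length $\ell$. The positive source in (\ref{diff}) therefore contributes at least $cN^{-3}$ on each such interval, so $z(s)\ge0$ implies $z(s+\ell)\ge0$. We have $z>0$ near $-\infty$, and hence $z(+\infty)\ge0$.
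\end{proof}

Let $y_n=(\theta+nN\gamma,\gamma)$ be the state at time $nN$, and define
\[
E_n^-=\{y_n\in\mathcal E(\lambda_{-1})\},\qquad
E_n^+=\{y_n\in\mathcal E(\lambda_2)\},\qquad
D_n=\{\hat y_n\in\mathcal D\}.
\]
Here $\mathcal D$ is the set of $(\theta,\gamma)\in\mathcal E(\lambda_0)$ with $(\theta-iN\gamma,\gamma)\notin\mathcal E(\lambda_1)$ for $1\le i\le20$. The purpose of $D_n$ is to count each switch once, using rounded data only. On $G_N$, Lemma~4 gives
\begin{equation}
E_n^-\setminus\bigcup_{i=1}^{20}E_{n-i}^+\subset D_n\subset E_n^+,\qquad
D_n\cap D_{n-i}=\emptyset\quad(1\le i\le20).
\label{sandwich}
\end{equation}
The probabilities $q^\pm=\PP_\gamma(E_n^\pm)$ and $p=\PP_\gamma(D_n)$ do not depend on $n$, and $p$ depends only on $\hat\gamma$.

Suppose that $E_n^+$ or $E_n^-$ holds along a sequence with finite budget on $[(n-8)N,(n+8)N]$. Apply Lemma~3 on $[(n-7)N,(n+7)N]$ to any of the three switching solutions. Alternative (i) would put it in $I_-$ after its forcing has ended. Hence,
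\begin{equation}
\text{alternative (ii) holds for each of the three forcings (\ref{cut}).}
\label{star}
\end{equation}

\begin{lemma}
In probability, $N^{-1}\log q^\pm\to-\Delta$ and $q^+/q^-\to1$. With probability tending to one, $q^+/22\le p\le q^+$.
\end{lemma}

\begin{proof}
By (\ref{star}) and (\ref{super}), a sequence in $E_0^+$ needs a budget of at least $\Delta$. For fixed $i>20$, a sequence in $E_0^+\cap E_{-i}^+$ needs at least $2\Delta$. Lemma~1 and Markov's inequality show that, for each $\delta>0$ and with probability tending to one,
\begin{equation}
q^+\le e^{-N(\Delta-\delta)},\qquad
\PP_\gamma(E_0^+\cap E_{-i}^+)\le e^{-N(2\Delta-\delta)}.
\label{upper}
\end{equation}

For the lower bound, take a switching profile $\mu$ with $H(\mu)<\Delta+\delta$, and draw the neurons independently from $\mu$. This leaves the law of the frequencies unchanged. Under the new law,
\begin{equation}
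\sup_{|s|\le6N}|B(s)-B_\mu(s)|\to0\quad\text{in probability.}
\label{hoeffding}
\end{equation}
Indeed, Hoeffding's inequality controls a grid of mesh $1/N$, and both functions become nonincreasing after subtracting $\gamma_+s$. All three forcings (\ref{cut}) then converge uniformly to $B_\mu$, so $E_0^-$ holds with probability tending to one. So does $\sum_j\log\rho(\theta_j,\gamma_j)\le N(\Delta+\delta)$. Conditioning on $\gamma$ and undoing the change of measure gives $q^-\ge\frac12e^{-N(\Delta+\delta)}$ with probability tending to one.

Next let $L(\gamma)=\max(\log\PP_\gamma(y_0\in\mathcal E(\lambda)),-2N\Delta)$, defined for all positive frequency vectors. By (\ref{scale}), the variable
\[
L(e^{2N^{-3}}\gamma)-L(e^{-N^{-3}}\gamma)
\]
is nonnegative, and it equals $\log(q^+/q^-)$ with probability tending to one. Since $g$ has bounded variation, the laws of the two rescaled vectors differ by $O(N^{-2})$ in total variation. The variable therefore has mean $O(1/N)$, and $q^+/q^-\to1$.

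Finally, suppose that $E_0^+$ holds and that $E_{-i}^+$ fails for $21\le i\le40$. Take the largest $i\le20$ for which $E_{-i}^+$ holds. By (\ref{sandwich}), either $D_{-i}$ holds or $E_{-i}^-$ fails. Thus
\[
q^+\le21p+21(q^+-q^-)+\sum_{i=21}^{40}\PP_\gamma(E_0^+\cap E_{-i}^+)=21p+o(q^+)
\]
in probability. The bound $p\le q^+$ follows from (\ref{sandwich}).
\end{proof}

We now show that the network itself follows these events. Call an interval of length $N$ \emph{low} if $w\in I_-$ and $|B|\le\epsilon$ on it, outside at most $\log N$ intervals of total length at most $N^{1/4}$.

\begin{lemma}
On $G_N$, outside an event of probability at most $e^{-N(\Delta+c)}$, solutions of (\ref{w}) with gain $\lambda$ and forcing $B$ have the following properties.
\begin{itemize}
\item[(a)] If $[-N,0]$ is low and $E_0^+$ fails, then $[0,N]$ is low.
\item[(b)] If $E_0^-$ holds, then every solution on $[-3N,\infty)$ has $u>u_0$ on $[3N,4N]$.
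\end{itemize}
\end{lemma}

\begin{proof}
Otherwise, there is a sequence of counterexamples with budget $\Delta$ on $[-8N,8N]$.

(a) The low interval contains an interval of length $\sqrt N$ on which $w\in I_-$. Apply Lemma~3 from its midpoint to time $N$, with $\chi_N=1$. Alternative (i) makes $[0,N]$ low. In alternative (ii), the profile at $c_N$ uses the whole budget. By Lemma~2, all times in the window outside some $[c_N-R,c_N+R]$ are then quiet.

One of the forcings (\ref{cut}) fails to switch at gain $\lambda_2$. Let $w^+$ be its solution. This forcing equals $B$ for $|s|\le3N/2$. Both $w$ and $w^+$ are in $I_-$ for a time at least $\sqrt N/2-R$ before $c_N-R$. By (R1), $w\le w^+$ from $c_N-R$ to $3N/2$. After $c_N+R$, the solution $w^+$ is never above $I_0$, since otherwise it would switch. By (R2), $w$ falls below $I_0$ within a time $O(\log N)$, and then it enters $I_-$. So $[0,N]$ is low in this case as well.

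(b) By (\ref{star}), each of the three forcings has a time at which $\kappa H(\mu)\ge\Delta$. The budget forces $\kappa=1$ and $H(\mu)=\Delta$. By (\ref{super}), the three times stay within a bounded distance of a single $c_N$. The conditions $\kappa=1$ for $i=\pm1$ give $|c_N|\le(2+o(1))N$. Again, all times in the window outside some $[c_N-R,c_N+R]$ are quiet.

Let $w^-$ be the switching solution for $i=0$ at gain $\lambda_{-1}$. Its forcing equals $B$ for $|s|\le5N/2$, and it lies in $I_-$ until $c_N-R$. If $w<w^-$ throughout $[-5N/2,c_N-R]$, then $w$ enters $I_-$ in bounded time and (R1) gives a contradiction. Hence $w\ge w^-$ from $c_N-R$ to $5N/2$. After $c_N+R$, the solution $w^-$ is never below $I_0$. By (R2), $w$ rises above $I_0$ within a time $O(\log N)$, and it stays there until $8N$.
\end{proof}

\subsection*{The Exponential Law}

Phase memory now enters the argument. The phases at times $s$ and $s'$ determine those at $2s'-s$, however far apart these times are. The events $D_n$ are thus not independent, and we must control all relations of this kind.

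Fix $k$ and put $M=N^{5k+10}$. Let $\mathbf n=(n_1,\dots,n_k)$ be integers, each labeled with a copy. A \emph{resonance} of $\mathbf n$ is a balanced $m\neq0$ with $\max_i|m_i|\le M$ and $|m\cdot\mathbf n|\le M$. Let $d(\mathbf n)$ be $k$ minus the dimension of the span of the resonances. Among tuples with entries in $\{1,\dots,X\}$,
\begin{equation}
\#\{\mathbf n:d(\mathbf n)=d\}\le N^{C}X^d,
\label{count}
\end{equation}
where $C$ depends on $k$. Indeed, there are polynomially many choices of $k-d$ independent resonances and of their values $m\cdot\mathbf n$, and then $d$ entries determine the rest. We will take $X=e^{N\Delta+o(N)}$, so a cost of $d\Delta$ for a resonant tuple would not be enough. The next lemma gives strictly more.

\begin{lemma}
There is $c=c(k)>0$ with the following property. If $d(\mathbf n)<k$, and entries in the same copy differ by more than $20$, then
\[
\PP\Big(G_N\cap\bigcap_{i=1}^kE_{n_i}^+\Big)\le e^{-N(d(\mathbf n)\Delta+c)}.
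\]
\end{lemma}

\begin{proof}
Otherwise, there are tuples $\mathbf n_N$ with fixed labels and fixed $d<k$, and a sequence in these events with budget $d\Delta$ on the $k$ windows. By (\ref{star}), there are separated times $s_i=n_iN+O(N)$ whose profiles satisfy $H(\mu_i)\ge\Delta$. Form $P$, $Q$ and $\mathcal R$ for these times.

Each nonzero $m\in\mathcal R$ has $m\cdot\mathbf n_N$ bounded, so it is a resonance for large $N$. Thus $\mathcal R$ has rank at most $k-d$. Every maximal free set $S$ has $k-\operatorname{rank}\mathcal R\ge d$ elements. With $a=d\Delta$, all the inequalities in (\ref{super}) must be equalities, for every maximal free $S$. In particular, $\operatorname{rank}\mathcal R=k-d\ge1$.

Choose a nonzero $m\in\mathcal R$ with minimal support $S_0$. Dividing by a common factor keeps $m$ in $\mathcal R$, so we may take its entries to be coprime. Separated pairs are free, so $|S_0|\ge3$. For each $i\in S_0$, the set $S_0\setminus\{i\}$ is free and extends to a maximal free set. Its phases are therefore independent under $P$ given $\gamma$. By (\ref{fourier}), the relation $m\cdot\vartheta=\gamma c_m$ holds modulo $1$ under $Q$, and hence under $P$. For an integer $l\neq0$, the numbers $z_i=|\EE_P[e(lm_i\vartheta_i)|\gamma]|$ consequently obey
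\[
z_i=\prod_{j\in S_0\setminus\{i\}}z_j,\qquad i\in S_0,
\]
for almost every $\gamma$. They are less than $1$ because profiles have densities. Their maximum $z$ satisfies $z\le z^2$, so they all vanish.

Fix $i\in S_0$. We have shown that the Fourier coefficients of $\vartheta_i$ given $\gamma$ vanish at nonzero multiples of $m_i$. Now let $l$ not be a multiple of $m_i$, and take a maximal free set $S\supset S_0\setminus\{i\}$. The elements of $\mathcal R$ supported on $S\cup\{i\}$ are exactly the integer multiples of $m$. By (\ref{fourier}), $e(l\vartheta_i)$ is orthogonal under $Q(\cdot|\gamma)$ to every character of $\vartheta_S$. Thus $\EE_Q[e(l\vartheta_i)|\gamma,\vartheta_S]=0$. Equality in (\ref{super}) transfers this to $P$.

All nonzero Fourier coefficients of $\vartheta_i$ given $\gamma$ therefore vanish. So $H(\mu_i)=0$, which contradicts $H(\mu_i)\ge\Delta>0$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
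By Lemma~5, there is $\delta_N\to0$ such that the event
\[
G_N'=G_N\cap\{|N^{-1}\log p+\Delta|\le\delta_N\}
\]
has probability tending to one. It depends only on $\hat\gamma$, and we work on it. Put
\[
T_N=\frac{N}{p\,u_-},\qquad X=\lfloor x/p\rfloor .
\]
For $J=1,2$, let $Z_J$ count the events $D_n$, $1\le n\le X$, that occur in $J$ copies. We compute the $k$th factorial moment of $Z_J$.

Given $\hat\gamma$, the neurons are independent. Integration by parts on a cell of probability at least $N^{-7}$ gives $|\EE[e(\xi\gamma_j)|\hat\gamma]|\le CN^7/|\xi|$. Take a tuple with no resonance, and consider the conditional law of the phases of one neuron at the times $n_iN$. Its Fourier coefficients $\phi(m)$ vanish for unbalanced $m$. They are $O(N^6/M)$ for balanced $m$ with $0<\max_i|m_i|\le M$.

The Erd\H os-Tur\'an-Koksma inequality~\cite{DT} says that the probability of any box in $\TT^k$ differs from its volume by at most
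\[
C_k\Big(\frac1M+\sum_{0<\max_i|m_i|\le M}\frac{|\phi(m)|}{\prod_i\max(1,|m_i|)}\Big).
\]
Here this is $O(N^{-5k-2})$. Each grid box thus has probability $N^{-5k}(1+O(N^{-2}))$. Multiplying over the neurons gives
\[
\PP(D_{n_1}\cap\dots\cap D_{n_k}\,|\,\hat\gamma)=p^k(1+O(1/N)).
\]
By (\ref{count}), the tuples without resonance number $(1-o(1))(JX)^k$, so they contribute $(Jx)^k+o(1)$.

Tuples with two distinct entries of one copy within $20$ of each other contribute nothing, by (\ref{sandwich}). By (\ref{count}) and Lemma~7, the other resonant tuples contribute at most
\[
\sum_{d<k}N^Cx^de^{Nd(\Delta+\delta_N)}e^{-N(d\Delta+c)}\to0 .
\]
Hence $Z_J$ converges in law to a Poisson variable with mean $Jx$. The copies are independent given $\gamma$, so $\PP_\gamma(Z_1=0)$ has first moment tending to $e^{-x}$ and second moment tending to $e^{-2x}$. Therefore
\begin{equation}
\PP_\gamma(Z_1=0)\to e^{-x}\quad\text{in probability.}
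\label{void}
\end{equation}

It remains to relate $Z_1$ to $\tau$. With probability tending to one, the following statements hold.
\begin{itemize}
\item $E_n^+$ implies $E_n^-$ for $1\le n\le X$, since $X(q^+-q^-)\to0$ by Lemma~5.
\item No $E_n^+$ occurs for $-20\le n\le10$.
\item The conclusions of Lemma~6 hold around each time $nN$, $1\le n\le X$, by stationarity of the phases and a union bound.
\item The interval $[0,N]$ is low, by (\ref{hoeffding}) for the uniform profile.
\end{itemize}
By (\ref{sandwich}), $Z_1=0$ is then equivalent to the absence of every $E_n^+$ with $1\le n\le X$.

If $Z_1=0$, Lemma~6(a) shows inductively that all the intervals $[nN,(n+1)N]$ with $0\le n\le X$ are low. The switch then comes after $s=XN$. If $Z_1>0$, let $n_*\le X$ be the first positive index for which $E_n^+$ holds. The intervals before $n_*N$ are low, and Lemma~6(b) shows that the switch comes by $s=(n_*+3)N$.

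We have $dt/ds=1/(\lambda f(u))$ and $\lambda f(u_-)=u_-$. A low interval thus lasts for a physical time $(1+O(r))N/u_-$. Hence $Z_1=0$ implies $\tau\ge(1-Cr)xT_N$, and $Z_1>0$ implies $\tau\le(1+Cr)xT_N$. Neither this $C$ nor $T_N$ depends on $r$. Since $x$ is arbitrary, letting $r\to0$ and using (\ref{void}) proves the theorem.
\end{proof}

\subsection*{Barrier Examples}

We now evaluate (\ref{barrier}) and compare it with the barrier for neurons that fire as Poisson processes with rate $\lambda f(u)$. These have the same mean field equation. Their large deviation Hamiltonian is $\lambda f(u)(e^{\beta y}-1)-\beta uy$, and its zero level gives the standard barrier $V/\beta$~\cite{FW}, where
\[
V=\int_{u_-}^{u_0}\varphi(u)\,du,\qquad
\frac{e^{\varphi(u)}-1}{\varphi(u)}=\frac{h(u)}{\lambda},\quad\varphi(u)>0 .
\]
Write $\zeta=u_0-u_-$ and $g^*=\operatorname{ess\,sup}_\xi\sum_{k\ge1}k^{-2}g(\xi/k)$. Then $\|g\|_\infty\le g^*\le\frac{\pi^2}{6}\|g\|_\infty$. If $\gamma_+\le2\gamma_-$, the term $k=1$ does not overlap the others, and $g^*=\|g\|_\infty$ because $\sum_{k\ge2}k^{-2}<1$.

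\begin{theorem}
(a) Let $\lambda\in\Lambda$ and $\beta<\zeta$. Then $\Delta=\infty$. If $\bar\gamma$ is close enough to $1$, then $u(t)<u_0$ for all $t$, all $N$ and all initial phases.

(b) For fixed $\lambda\in\Lambda$, $\beta\Delta\to V$ as $\beta\to\infty$.

(c) Fix $\beta$. Suppose that $u_-$ and $u_0$ merge at $u_c$ as $\lambda\uparrow\lambda_c=\sup\Lambda$, and that $f''(u_c)>0$. Then
\[
\frac{K}{g^*}\le\liminf_{\lambda\uparrow\lambda_c}\frac{\Delta}{\zeta}\le\limsup_{\lambda\uparrow\lambda_c}\frac{\Delta}{\zeta}\le\frac{K}{\|g\|_\infty},\qquad
K=\frac{4\pi^2f(u_c)}{\beta^3f''(u_c)} .
\]
In particular, $\Delta\sim K\zeta/\|g\|_\infty$ if $\gamma_+\le2\gamma_-$.
\end{theorem}

In (c), $\zeta$ is of order $(\lambda_c-\lambda)^{1/2}$, while expanding $\varphi$ gives $V\sim f''(u_c)\zeta^3/(6f(u_c))$. The two barriers thus have different exponents. Parts (b) and (c) also give ranges in which $\Delta$ is finite, as Theorem~1 requires.

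\begin{proof}
(a) At $w_*=(u_-+u_0)/2$, the value $w_*-\beta b$ lies in a compact subset of $(u_-,u_0)$ for every $|b|\le\frac12$. There $h>\lambda$, so $w'<0$ if $\bar\gamma$ is near $1$. No solution crosses $w_*$ upward. The network starts with $w\le u_-+\beta/2<w_*$, so $u<w_*+\beta/2<u_0$ forever.

(b) A profile has firing rate $\nu(s)=\int\gamma\rho(-\gamma s,\gamma)g\,d\gamma=1-B_\mu'(s)$. The drive $u=w-\beta B_\mu$ obeys $u'=\beta(\nu-h(u)/\lambda)$. Let $\Phi(x)=x\log x-x+1$. Jensen's inequality for the probability density $\gamma g(\gamma)$ gives $\int\Phi(\nu)\,ds\le H(\mu)$ over any interval of length $1/\gamma_+$.

Fix $0<\kappa<1$ and a small $\delta>0$. The inequality $xy\le\Phi(x)+e^y-1$ gives, for $u\in[u_-+\delta,u_0-\delta]$,
\[
\frac\kappa\beta\,\varphi(u)u'\le\Phi(\nu)+(e^{\kappa\varphi}-1)-\kappa(e^\varphi-1)\le\Phi(\nu)-c,
\]
with $c>0$ independent of $\beta$. A switching solution crosses this range during some interval of length $\ell$. Hence
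\[
\frac\kappa\beta\int_{u_-+\delta}^{u_0-\delta}\varphi\,du\le(1+\gamma_+\ell)H(\mu)-c\ell .
\]
Either $H(\mu)>c/\gamma_+$, or the right side is at most $H(\mu)$. Letting $\beta\to\infty$, then $\kappa\to1$ and $\delta\to0$, gives $\liminf\beta\Delta\ge V$.

For the converse, steer $du/dx=1+q(x)-h(u)/\lambda$ from $u_-$ to $u_0+\delta$, starting at $x=0$. Use $1+q=e^{\varphi(u)}$ while $u\in[u_-+\delta,u_0-\delta]$, and $q=1$ on the two remaining pieces. In the middle piece $\Phi(1+q)=\varphi\,du/dx$. Extended by zero, $q$ is bounded, nonnegative and compactly supported, and $\int\Phi(1+q)\,dx\le V+O(\delta)$. For large $\beta$,
\[
\rho(\theta,\gamma)=1-\frac\gamma\beta\int q\,dx+q(-\beta\theta/\gamma),\qquad-1<\theta\le0,
\]
is a profile with $\beta H\to\int\Phi(1+q)\,dx$. Its rate satisfies $\nu(s)\ge1+q(\beta s)-O(1/\beta)$ for all $s$. By comparison, $u(0)\ge u_--O(1/\beta)$, and $u\ge u_0+\delta/2$ at all times after the pulse. So this profile switches.

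(c) We first bound the energy of the forcing by the entropy. Let $\rho_k(\gamma)=\int e(k\theta)\rho\,d\theta$. The Lebedev-Milin inequality~\cite{OPS} states that $\log\int e^\psi d\theta\le\sum_{k\ge1}k|\psi_k|^2$ for smooth real $\psi$ on $\TT$ with mean zero and Fourier coefficients $\psi_k$. Inserting $\psi=2\operatorname{Re}\sum_{k=1}^n\overline{\rho_k}\,e(k\theta)/k$ into the variational formula for entropy, and letting $n\to\infty$, gives
\[
\sum_{k\ge1}\frac{|\rho_k(\gamma)|^2}{k}\le\int\rho\log\rho\,d\theta .
\]
The Fourier series of $\sigma$ shows that the Fourier transform of $B_\mu$ at $\xi>0$ is
\[
\sum_{k\ge1}\frac{i}{2\pi k^2}\,\rho_k(\xi/k)\,g(\xi/k).
\]
By the Cauchy-Schwarz inequality, its squared modulus is at most $\frac{g^*}{4\pi^2}\sum_kk^{-2}|\rho_k(\xi/k)|^2g(\xi/k)$. Plancherel's theorem then gives
\begin{equation}
\int B_\mu^2\,ds\le\frac{g^*}{2\pi^2}H(\mu).
\label{energy}
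\end{equation}

Now let $H(\mu)=O(\zeta)$. Then $B_\mu$ is $O(\sqrt\zeta)$ in both $L^2$ and $L^\infty$. Its transform vanishes for $|\xi|<\gamma_-$, so it has an antiderivative $A$ that is $O(\sqrt\zeta)$ in $L^2$. The same bound holds in $L^\infty$, because $\|A\|_\infty^2\le2\|A\|_2\|B_\mu\|_2$.

Put $v=1-h/\lambda$ and $a=f''(u_c)/(2f(u_c))$, so that $v''(u_c)\to2a$. On any bounded interval $[s_1,s_2]$ where $u_--\zeta\le w\le u_0+\zeta$, we have $v'(w)=O(\zeta)$ and
\[
w'=\beta v(w)-\beta^2v'(w)B_\mu+(a+o(1))\beta^3B_\mu^2 .
\]
Integrate the linear term by parts and substitute this expression for $w'$:
\[
\int v'(w)B_\mu\,ds=\big[v'(w)A\big]-\int v''(w)w'A\,ds
=O(\zeta^{3/2})+O(\sqrt\zeta)\int|v(w)|\,ds .
\]
Hence, uniformly in the length of the interval,
\begin{equation}
w(s_2)-w(s_1)=\beta\int_{s_1}^{s_2}\big(v(w)+o(1)|v(w)|\big)\,ds+a\beta^3\int_{s_1}^{s_2}B_\mu^2\,ds+o(\zeta).
\label{rectify}
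\end{equation}
A switching solution crosses $[u_-+\delta\zeta,u_0]$, where $v\le0$. Thus (\ref{rectify}) gives $a\beta^3\int B_\mu^2\,ds\ge(1-\delta-o(1))\zeta$ for every small $\delta>0$. With (\ref{energy}), this proves the lower bound.

For the upper bound, let $U=\{g\ge(1-\delta)\|g\|_\infty\}$ and $\rho=1+2\kappa\mathbf 1_U(\gamma)\cos2\pi\theta$. As $\kappa\to0$,
\[
H(\mu)\sim\kappa^2\int_Ug\,d\gamma,\qquad
\int B_\mu^2\,ds=\frac{\kappa^2}{2\pi^2}\int_Ug^2\,d\gamma .
\]
Choose $\kappa$ so that $a\beta^3\int B_\mu^2\,ds=(1+4\delta)\zeta$. Since $B_\mu/\kappa$ is a fixed function, a fixed interval $[-R,R]$ carries at least $(1+3\delta)\zeta$ of this amount.

By (\ref{rectify}), the solution from $u_-$ cannot descend through $[u_--\delta\zeta,u_--\delta\zeta/2]$ or through $[u_0+\delta\zeta/2,u_0+\delta\zeta]$, because $v\ge0$ there. In particular, it stays above $u_--\delta\zeta$. If it also stayed below $u_0+\delta\zeta$ on $[-R,R]$, then $v(w)=O(\zeta^2)$ there. Equation (\ref{rectify}) would make it rise by more than $(1+2\delta)\zeta$, which is impossible. So it reaches $u_0+\delta\zeta$ and never returns to $u_0+\delta\zeta/2$. The profile switches, and letting $\delta\to0$ gives the upper bound.
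\end{proof}

\section*{Discussion}

We have shown that complete phase memory is compatible with a memoryless lifetime. The network (\ref{model}) receives no randomness after time zero, and its phases satisfy exact linear relations over arbitrarily long times. These relations do not affect the limit law because a set of related times cannot all carry a switching profile at the lowest possible cost. Heterogeneity is essential. If all the frequencies equal $1$, then $B$ is periodic and uniformly small with high probability, and the network never leaves the low state.

An exponential distribution of lifetimes is therefore no evidence that finite size effects act like Poisson noise. Regular firing keeps the spike count of each neuron within one of its mean in the clock $s$, so the fluctuations have no power at low frequencies. With slow synapses this makes the memory permanent at finite $N$. Near the fold, the linear effect of the fluctuations averages out, and escape requires an oscillation that is rectified by the curvature of the gain function. When the frequencies span at most an octave, a weak rhythm among the neurons with the most probable frequencies is asymptotically optimal. Escape driven by high frequency Gaussian noise was studied by Dykman~\cite{Dykman}, and sparse Poisson pulses are known to change the exponent $3/2$ by a different mechanism~\cite{Billings}.

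Several questions remain open. We have not computed the subexponential factor in $T_N$, and we do not know whether the countable set of excluded gains is ever nonempty within the range where $\Delta$ is finite. The proof also uses the product form of the phase velocity, which lets a single clock straighten all the phases. For the theta neurons in~\cite{BC}, the drive reshapes the phase distribution as the network runs, and we do not know whether an entropy of initial data still sets the barrier.

\end{document}
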